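# Statistical and Computational Limits of Gaussian Correlation Regression with Heterogeneous Dispersions

Claude

*Autonomous unpublished manuscript*

*Abstract:* Correlation regression writes the correlation matrix of $p$ responses as a linear function of $K$ similarity matrices, while each response keeps its own mean coefficients and dispersion. We study how accurately this model can be fitted from $n$ clusters. The responses are Gaussian with means linear in at most $n/2$ covariates, the dispersions are unknown, and the eigenvalues of the correlation matrix lie between a fixed positive constant and $\Lambda$. Error is measured by Hellinger distance after the best rescaling of the responses. For all $p$ and all similarity matrices, a marginal likelihood estimator has error of order $(K\log\Lambda/n)^{1/2}$, and a polynomial-time estimator has error of order $(K/n)^{1/2}+K\Lambda\log^2\Lambda/n$. Our main result is that the second term reflects a computational barrier. If $K$ may grow like an arbitrarily small power of $n$, no polynomial-time estimator improves on the order $\min(\Lambda/n,1)$ by a power of $n$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds for similarity matrices formed from qualitative traits, and also for testing a single coefficient. With no restriction on the largest eigenvalue, the root-$n$ exponent is therefore always attainable statistically, but in polynomial time only up to $p\approx n^{1/2}$.

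## 1. Introduction

Many studies record a large number of responses on comparatively few units and ask what explains the dependence among them. In community ecology, for example, one asks whether species with similar traits covary once the environment has been accounted for. Tho, Hui and Zou (2024) proposed a joint mean and correlation regression model for such questions. It regresses the correlation matrix on known similarity matrices and gives every response its own mean coefficients and dispersion. Heterogeneous variances are a main feature separating it from the covariance regression of Zou et al. (2017).

Linear covariance structures go back to Anderson (1973). Zwiernik, Uhler and Richards (2017) showed that their Gaussian likelihood behaves like a concave function when $n$ is large relative to $p$. Améndola and Zwiernik (2021) and Zwiernik (2023) studied convex alternatives. In these works the structure is imposed on the covariance matrix or a transformation of it, with no separate unknown scale for each response.

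Tho, Hui and Zou (2024) proved asymptotic normality for fixed $K$ and $p=o(n^{1/2})$. Their theory takes the dispersions as known, and bounds both the column sums of the similarity matrices and the eigenvalues of the correlation matrix. Yet a qualitative trait with a few levels gives column sums of order $p$, and typically a leading eigenvalue of the same order. Unknown dispersions also create an incidental parameter problem (Neyman and Scott, 1948). General corrections of any fixed order are available for such problems (Bonhomme, Jochmans and Weidner, 2024), but here the responses carrying the incidental parameters may all be strongly dependent.

In this article, we allow unknown dispersions and arbitrary similarity matrices, and determine the attainable rate exponents for Gaussian responses. We retain a fixed lower bound on the smallest eigenvalue. The governing quantity turns out to be the bound $\Lambda$ on the largest eigenvalue, rather than $p$. There are three findings.

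First, unknown dispersions cost little statistically. The parametric rate is attainable for every $p$, up to a factor $(\log\Lambda)^{1/2}$. The key step is a dimension-free inequality for the marginal likelihood that eliminates the dispersions.

Second, a sequence of convex programs attains the parametric rate plus a term of order $\Lambda/n$, up to factors of $K$ and $\log\Lambda$.

Third, and most importantly, this term cannot be removed in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$, that is, unless every problem in NP has an efficient randomized algorithm. The model is correctly specified, its parameter space is convex, and no sparsity is imposed. With known dispersions the term disappears. Since $\Lambda=p$ leaves the largest eigenvalue unrestricted, the growth rate $p\approx n^{1/2}$ reappears as a computational threshold.

Gaps between statistical and computational rates are often derived from average-case conjectures (e.g., Berthet and Rigollet, 2013). Our use of a worst-case assumption follows Pitt and Valiant (1988) and Zhang, Wainwright and Jordan (2014), who placed a hard problem inside a learning task and a sparse regression design, respectively. Here the hardness comes from nuisance scales. The lower bound requires $K$ to grow and $\Lambda$ to be large, so it does not show that $p=o(n^{1/2})$ is necessary under the conditions of Tho, Hui and Zou (2024).

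Section 2 gives the model and the main results. Section 3 describes the estimators, Section 4 constructs the hard similarity matrices, and Section 5 concludes. The conditions are listed in the Appendix, and all proofs are in the Supplementary Material that follows it.

## 2. A Correlation Regression Model with Unknown Dispersions

Let $Y_1,\dots,Y_n$ be independent Gaussian vectors in $\mathbb R^p$ with

$$E(Y_{ij})=x_i^\top\beta_j,\qquad \mathrm{Cov}(Y_i)=\Phi^{1/2}R(\rho)\Phi^{1/2},\qquad R(\rho)=I_p+\sum_{k=1}^K\rho_kW_k .$$

The coefficients $\beta_j\in\mathbb R^d$ and the dispersions $\Phi=\mathrm{diag}(\phi_1,\dots,\phi_p)$ are unknown. The similarity matrices $W_k$ are symmetric with zero diagonal. A *qualitative trait* assigns a level to each response. Its similarity matrix has entry one for two distinct responses sharing a level, and zero otherwise. The parameter space is

$$\mathscr P=\{\rho:\lambda I_p\preceq R(\rho)\preceq\Lambda I_p\},\qquad \mathcal R=\{R(\rho):\rho\in\mathscr P\},$$

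where $\lambda\in(0,1/10]$ is fixed and $\Lambda\ge2$. Throughout, $c$ and $C$ are positive constants that depend at most on $\lambda$ and may change from line to line.

Projecting out the covariates leaves $m=n-d$ independent rows distributed as $N(0,\Phi^{1/2}R\Phi^{1/2})$, which we call the residual rows. Let $U$ be the $m\times p$ matrix of these rows with each column scaled to unit length. Its density $q_R$ on a product of spheres is free of $\Phi$. It is a marginal likelihood in the sense of Kalbfleisch and Sprott (1970).

### 2.1 A Scale-Free Loss

Euclidean error in $\rho$ changes when the $W_k$ are rescaled or recombined, so it is unsuitable for arbitrary similarity matrices. Let $H(\Sigma,\Sigma')$ be the Hellinger distance between $N(0,\Sigma)$ and $N(0,\Sigma')$, normalized so that $1-H^2$ is the affinity $\int\sqrt{ff'}$. We use

$$h(R,R')=\min_D H(R,DR'D),$$

where $D$ ranges over positive diagonal matrices. The minimum is attained, because $H$ tends to one when any entry of $D$ tends to zero or infinity. Since $H$ is invariant under a common rescaling, $h$ is a metric on positive definite correlation matrices. It does not increase when responses are dropped. We set $h=1$ if a fitted matrix is not positive definite.

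For fixed $p$, $8h^2$ agrees to second order with the quadratic form of the efficient information for $\rho$. Jennrich (1970), David and Gu (2019) and Kuketayev (2026) discuss this geometry. The next result shows that $h$ keeps its statistical meaning in every dimension.

**Proposition 1.** *Let $R,R'\succeq\lambda I_p$ be correlation matrices. For all $m$ and $p$,*

$$\{1-h^2(R,R')\}^m\le\int\sqrt{q_Rq_{R'}}\le2\exp\{-c\,m\,h^2(R,R')\}.$$

Thus the number of residual rows needed to distinguish $R$ from $R'$ is of order $h^{-2}$, however many dispersions are unknown.

### 2.2 Statistical and Computational Rates

The *risk* of an estimator is the supremum of $E\,h\{R(\hat\rho),R(\rho)\}$ over $\rho\in\mathscr P$, the mean coefficients and the dispersions. Conditions 1 and 2 in the Appendix formalize the Gaussian model and the eigenvalue bounds above.

**Theorem 1.** *Under Conditions 1–2, the marginal likelihood estimator of Section 3 has risk at most*

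$$C\,(K\log\Lambda/m)^{1/2}.$$

*If $K\le\min(n,p/2)$, there are similarity matrices for which every estimator has risk at least $c(K/n)^{1/2}$.*

**Theorem 2.** *Under Conditions 1–2, the polynomial-time estimator of Section 3 has risk at most*

$$C\left\{\Big(\frac Km\Big)^{1/2}+\frac{K\Lambda\log^2\Lambda}{m}\right\}.$$

*If the dispersions are known, a simpler version satisfies this bound with $K\log^2\Lambda/m$ as the second term.*

Neither upper bound involves $p$. Suppose that $K$, $d$ and $\Lambda$ are bounded, and that the matrix $\{\mathrm{tr}(W_kW_l)/p\}$ has eigenvalues bounded away from zero. Then Theorem 2 and Lemma 1(b) below give $\|\hat\rho-\rho\|=O_P\{(np)^{-1/2}\}$. This is the rate of Tho, Hui and Zou (2024), obtained here for Gaussian responses with unknown dispersions and unrestricted $p$.

We now state the main result. A polynomial-time procedure may be randomized. It receives the covariates, the similarity matrices, $\Lambda$, and polynomially many digits of each response. A test of $\rho_K=0$ *has separation $r$* if, for all nuisance parameters,

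- it rejects with probability at most $1/3$ when $\rho\in\mathscr P$ and $\rho_K=0$;
- it rejects with probability at least $2/3$ when $\rho\in\mathscr P$ and $R(\rho)$ is at $h$-distance at least $r$ from every such null matrix.

**Theorem 3.** *Fix a rational $\kappa>1/2$ and any $\eta>0$. Consider the instances of Conditions 1–2 with an intercept only, $p=\Lambda=\lfloor n^\kappa\rfloor$, and $K\le n^\eta$ qualitative traits. Put*

$$r_n=n^{-\eta}\min(\Lambda/n,1).$$

*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$,*

*(a) no polynomial-time estimator of $\rho$ has risk at most $r_n$ on all such instances with $n$ large;*

*(b) no polynomial-time test of $\rho_K=0$ has separation $r_n$ on all such instances with $n$ large.*

Part (b) shows that the barrier also affects the simplest inferential question, whether one trait matters. Under the randomized exponential time hypothesis, both parts hold with only $K\le C\log^2n$ traits and with $r_n=\min(\Lambda/n,1)/\log^5n$; see Section S6.

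Together, the three theorems determine the rate exponents.

**Corollary 1.** *Fix $\kappa>0$, and consider all instances of Conditions 1–2 with $d\le n/2$ and $\Lambda\le n^\kappa$. Call $\gamma\ge0$ attainable if, for some constant $A$, one estimator has risk at most $AK^An^{-\gamma}$ on all of them. The supremum of the attainable exponents is $1/2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the supremum over polynomial-time estimators is*

$$\gamma(\kappa)=\begin{cases}1/2,&\kappa\le1/2,\\ 1-\kappa,&1/2<\kappa<1,\\ 0,&\kappa\ge1.\end{cases}$$

*The same statements hold for the separation of tests of $\rho_K=0$.*

## 3. Estimation Procedures

For positive definite $T$, write

$$\langle X,X'\rangle_T=\mathrm{tr}(T^{-1}XT^{-1}X'),\qquad \|X\|_T=\|T^{-1/2}XT^{-1/2}\|_F .$$

Rescaling the responses moves $T$, to first order, within the space $\{AT+TA:A\text{ diagonal}\}$. Let $\Pi_T$ be the $\langle\cdot,\cdot\rangle_T$-orthogonal projection of the symmetric matrices onto the orthogonal complement of this space.

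**An unbiased correlation estimate.** Take three disjoint sets of $\nu\ge4$ residual rows. Let $\omega_j$ be the reciprocal length of column $j$ in the first set, divided by $E(1/\chi_\nu)$. Define $\omega'_j$ in the same way from the second set. Let $S$ be the uncentered sample covariance matrix of the third set, and put

$$\tilde R_{jl}=\tfrac12(\omega_j\omega'_l+\omega'_j\omega_l)S_{jl}.\tag{3.1}$$

This matrix is unchanged by rescaling the responses, and $E\tilde R=R$. Estimating two nuisance factors on separate subsamples is a familiar device (e.g., Newey and Robins, 2018).

**The marginal likelihood estimator.** Put $\epsilon=(K/m)^{1/2}$. Fix a maximal subset $\mathcal G$ of $\mathcal R$ whose elements are more than $\epsilon$ apart in $h$. It is finite because $\mathcal R$ is compact.

1. Compute $\tilde R$ with $\nu=\lfloor m/6\rfloor$, and let $\bar R$ be its Frobenius projection onto $\mathcal R$.
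2. On the remaining rows, maximize $q_{R'}(U)$ over the candidates $R'\in\mathcal G$ with $\|R'-\bar R\|_F\le2\Lambda^2$.

This is estimation over a net, as in Le Cam (1973) and Birgé (1983). The search can be exponential in $K$.

**The polynomial-time estimator.** Let $L=\lceil\log_{4/3}(\Lambda/\lambda)\rceil$. From disjoint rows, compute copies $\tilde R_0,\dots,\tilde R_L$ of (3.1) with $\nu=\lfloor m/\{6(L+1)\}\rfloor$, and one further copy $\tilde R$ with $\nu=\lfloor m/6\rfloor$.

1. Set $T_0=\Lambda I_p$. For $l=0,\dots,L$, let
$$\check R_l=\arg\min_{R'\in\mathcal R}\|\tilde R_l-R'\|_{T_l},\qquad T_{l+1}=\check R_l+T_l/2 .$$
2. Set $T=\check R_L$. Let $P$ be the $\langle\cdot,\cdot\rangle_T$-orthogonal projection onto the span of $\Pi_TW_1,\dots,\Pi_TW_K$. Return
$$\hat\rho\in\arg\min_{\rho\in\mathscr P}\ \|P\{\tilde R-R(\rho)\}\|_T+\|R(\rho)-T\|_T^2.\tag{3.2}$$

Step 1 is a damped, sample-split version of the scoring method of Anderson (1973). In (3.2), the projection removes the first-order effect of rescaling, and the penalty controls the second-order effect.

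Each step is a convex program over a compact set with $\rho=0$ in its interior, so it can be solved to any inverse polynomial accuracy in polynomial time. We ignore this numerical error. Either procedure returns $\hat\rho=0$ if it has too few rows or no candidates.

## 4. Similarity Matrices That Are Hard to Fit

Take two groups of $q\ge2$ responses. For a symmetric $2\times2$ matrix $\Theta$, let $G(\Theta)$ have unit diagonal, entries $\Theta_{aa}$ within group $a$, and entries $\Theta_{12}$ between the groups. We use the linear family

$$\Theta(s,u,w)=\begin{pmatrix}s+4u+w&2s+5u\\2s+5u&4s+4u\end{pmatrix},\qquad \det\Theta(s,u,w)=-9u^2+4w(s+u).\tag{4.1}$$

Near $(1/5,0,0)$, and after rescaling, the first-order effect of $u$ is only to change the variance of a single common factor. That effect has size $u$ in $h$, however large $q$ is. The second-order effect changes the variance of a contrast between the two group means, and has size $qu^2$. When

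$$|u|\ll n^{-1/2}\ll qu^2,$$

the data therefore reveal $u^2$ but not the sign of $u$. Such values of $u$ exist precisely when $q\gg n^{1/2}$. Fitting many of these blocks with shared parameters then requires solving quadratic equations.

To make this precise, recall that a 3-uniform hypergraph is *2-colorable* if its vertices can be given signs so that no edge has three equal signs. Deciding this is NP-complete (Lovász, 1973). The *size* of a hypergraph is its number of vertices plus edges.

**Proposition 2.** *Let a 3-uniform hypergraph have size $N$, and let $\min(n,p)\ge CN$ and $\Lambda=p$. In time polynomial in $n$ and $p$, one can construct $K\le CN$ qualitative traits on $p$ responses, with linearly independent similarity matrices, and a rational $\rho^*\in\mathscr P$, such that the following hold.*

*(a) If the hypergraph is 2-colorable, some $\rho^\circ\in\mathscr P$ with $\rho^\circ_K=0$ satisfies $h\{R(\rho^\circ),R(\rho^*)\}\le n^{-1/2}/20$.*

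*(b) If $\rho_K=0$ and $h\{R(\rho),R(\rho^*)\}\le cN^{-2}\min(p/n,1)$, the signs of specified coordinates of $\rho$ form a valid 2-coloring.*

The point $\rho^*$ is constructed without knowing a coloring. One can therefore simulate data from it and pass them to any proposed estimator or test.

## 5. Conclusion

For Gaussian correlation regression with smallest eigenvalue bounded below, unknown heterogeneous dispersions increase the worst-case statistical rate by at most a logarithmic factor. Under $\mathrm{NP}\not\subseteq\mathrm{BPP}$, they change the best polynomial-time exponent once the largest eigenvalue grows like a power of $n$ above $1/2$. The effect is already present for qualitative traits and for tests of a single coefficient.

Several questions remain open. We do not know whether the logarithm in Theorem 1 is necessary, or what the best power of $K$ is in the second term of Theorem 2. The hard instances use traits with many levels and coefficients of both signs, so nonnegative coefficients may be easier. Finally, the lower bounds apply to any model containing the Gaussian one, but the upper bounds use normality. Matching upper bounds for discrete responses would require other arguments.

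## Appendix

**Condition 1.** The vectors $Y_i$ are independent and Gaussian, with the means and covariance given in Section 2. The covariates are fixed, and their $n\times d$ matrix has rank $d<n$. The $\beta_j$ and the $\phi_j>0$ are unrestricted.

**Condition 2.** The matrices $W_1,\dots,W_K$ are symmetric and linearly independent, with zero diagonals. The true $\rho$ lies in $\mathscr P$, where $\lambda\in(0,1/10]$ is fixed, and $\lambda$ and $\Lambda\ge2$ are known. The choice $\Lambda=p$ imposes no upper restriction.

## Supplementary Material

We write $\|\cdot\|_2$ for the operator norm, $|\cdot|_\infty$ for the largest absolute entry, $\circ$ for the entrywise product, and $\mathrm{dg}(X)$ for the vector of diagonal entries of $X$. Two elementary facts are used repeatedly:

- If $T\preceq aT'$, then $\|X\|_{T'}\le a\|X\|_T$.
- If $R$ is a correlation matrix, then $|X|_\infty\le\|X\|_R$.

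Both estimators are invariant under rescaling, so we analyze them with $\Phi=I_p$ and write $R$ for the true matrix.

### S1. Preliminary Lemmas

Let $J(\Sigma,\Sigma')=\mathrm{tr}(\Sigma^{-1}\Sigma')-\log\det(\Sigma^{-1}\Sigma')-p$ denote Stein's loss.

**Lemma 1.** *The following hold with absolute constants, for positive definite matrices.*

*(a) The quantities $H(\Sigma,\Sigma')$, $\min(1,\|\Sigma'-\Sigma\|_\Sigma)$ and $\min\{1,J(\Sigma,\Sigma')\}^{1/2}$ are within constant factors of one another. Also, $J(\Sigma,D\Sigma'D)$ is convex in the diagonal of $D$.*

*(b) For correlation matrices, $h(R,R')\le C\|R^{-1}\|_2\|R'-R\|_F$. If $h=h(R,R')\le c$, then*

$$|R'-R|_\infty\le Ch,\qquad \|R'-R\|_F\le C\|R\|_2^2\,h .$$

*(c) For correlation matrices $R_1,R_2,T$,*

$$h(R_1,R_2)\le C\{\|\Pi_T(R_1-R_2)\|_T+\|R_1-T\|_T^2+\|R_2-T\|_T^2\}.$$

*Proof.* (a) The quantities $-\log(1-H^2)$, $\|\Sigma'-\Sigma\|_\Sigma^2$ and $J$ are the sums, over the eigenvalues $x$ of $\Sigma^{-1}\Sigma'$, of

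$$\tfrac12\log\frac{1+x}{2\sqrt x},\qquad (x-1)^2,\qquad x-1-\log x .$$

Each function is comparable to $(x-1)^2$ on $[1/2,3/2]$ and bounded away from zero elsewhere. This proves the comparison.

If $D$ has diagonal $z$, then $J(\Sigma,D\Sigma'D)$ equals $z^\top(\Sigma^{-1}\circ\Sigma')z-2\sum_j\log z_j$ plus a constant. This is convex by the Schur product theorem.

(b) The first claim follows from (a) with $D=I_p$. If $h\le c$, then (a) gives $DR'D=R+X$ with $\|X\|_R\le Ch\le1/2$. Hence $|X|_\infty\le Ch$ and $D_{jj}^2=1+X_{jj}$, which gives the entrywise bound. Moreover,

$$\|X\|_F\le C\|R\|_2h,\quad \|D^{-1}-I_p\|_F\le C\|X\|_F,\quad \|D^{-1}\|_2\le2,\quad \|R+X\|_2\le2\|R\|_2 .$$

Substituting these into $R'=D^{-1}(R+X)D^{-1}$ gives the Frobenius bound.

(c) Let $\delta=\|R_1-T\|_T+\|R_2-T\|_T$. Since $h\le1$, we may assume $\delta\le1/2$. Write $R_1-R_2=X+AT+TA$, with $X=\Pi_T(R_1-R_2)$ and $A$ diagonal. For $Z=T^{-1/2}AT^{1/2}$,

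$$2\|Z\|_F^2+2\|A\|_F^2=\|Z+Z^\top\|_F^2=\|AT+TA\|_T^2\le\delta^2 .$$

Thus $I_p+A$ is positive, and

$$R_1-(I_p+A)R_2(I_p+A)=X-A(R_2-T)-(R_2-T)A-AR_2A$$

has $T$-norm at most $\|X\|_T+4\delta^2$. Since $T\preceq2R_1$, part (a) completes the proof. ∎

**Lemma 2.** *For $R\in\mathcal R$ and symmetric $B$, the matrix (3.1) satisfies*

$$\mathrm{Var}\,\mathrm{tr}(B\tilde R)\le C\left\{\frac{\mathrm{tr}(BRBR)}\nu+\frac{\Lambda\|\mathrm{dg}(BR)\|^2}\nu+\frac{\Lambda^2\|B\|_F^2}{\nu^2}\right\}.\tag{S.1}$$

*In particular, the variance is at most $C\Lambda^2\|B\|_F^2/\nu$. If $\Lambda\le\nu$, it is also at most $C\Lambda\,\mathrm{tr}(BRBR)/\nu$.*

*Proof.* Let $a_j=\omega_j-1$ and $a'_j=\omega'_j-1$, which have mean zero. Since $E\chi_\nu^{-2}=1/(\nu-2)$ and $E\chi_\nu^{-1}\ge\nu^{-1/2}$, we have $\mathrm{Var}(a_j)\le4/\nu$.

Each $a_j$ is the same function of its own Gaussian column. Expanding this function in Hermite polynomials gives

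$$\mathrm{Cov}(a)=\sum_{l\ge1}\tau_lR^{\circ l},\qquad \tau_l\ge0,\qquad \sum_l\tau_l=\mathrm{Var}(a_j).$$

For $l\ge2$, the Schur product theorem gives $(\Lambda I_p-R)\circ R^{\circ(l-1)}\succeq0$, that is, $R^{\circ l}\preceq\Lambda I_p$. Hence $\mathrm{Cov}(a)=\mathrm{Cov}(a')\preceq(4\Lambda/\nu)I_p$.

Now $a$, $a'$ and $S$ are independent, and

$$\mathrm{tr}\{B(\tilde R-R)\}=\mathrm{tr}\{B(S-R)\}+(a+a')^\top\mathrm{dg}(BS)+a^\top(B\circ S)a' .$$

The three terms have second moments at most

$$\frac2\nu\mathrm{tr}(BRBR),\qquad \frac{8\Lambda}\nu E\|\mathrm{dg}(BS)\|^2,\qquad \frac{16\Lambda^2}{\nu^2}E\|B\circ S\|_F^2 .$$

Gaussian fourth moments give

$$E\|\mathrm{dg}(BS)\|^2\le2\|\mathrm{dg}(BR)\|^2+\mathrm{tr}(BRB)/\nu,\qquad E\|B\circ S\|_F^2\le2\|B\|_F^2 .$$

This proves (S.1). The two simpler bounds follow from $\|\mathrm{dg}(BR)\|^2\le\mathrm{tr}(BRB)$ and $\lambda I_p\preceq R\preceq\Lambda I_p$. ∎

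### S2. Proof of Proposition 1

Let $\mathcal A_m=\int\sqrt{q_Rq_{R'}}$ and $b=-\log\{1-h^2(R,R')\}$. We may assume $b>0$. Put $\Sigma=R$ and $\Sigma'=DR'D$, with $D$ optimal in the definition of $h$. Affinity does not decrease when data are replaced by a statistic, so $\mathcal A_m\ge e^{-mb}$. This is the lower bound.

For the upper bound we use the Prékopa–Leindler inequality (see Gardner, 2002). It states that if nonnegative integrable functions on $\mathbb R^p$ satisfy $g\{(t+t')/2\}\ge\{g_1(t)g_2(t')\}^{1/2}$ for all $t,t'$, then $\int g\ge(\int g_1\int g_2)^{1/2}$.

*Step 1: consequences of optimal scaling.* Define

$$\bar\Sigma^{-1}=\tfrac12(\Sigma^{-1}+\Sigma'^{-1}),\qquad \Delta=\tfrac12(\Sigma^{-1}-\Sigma'^{-1}),\qquad M=\bar\Sigma^{1/2}\Delta\bar\Sigma^{1/2}.$$

Then

$$b=\tfrac14\log\det(\Sigma\Sigma')-\tfrac12\log\det\bar\Sigma=-\tfrac14\log\det(I_p-M^2),$$

so $\|M\|_F^2\le4b$.

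Replace $\Sigma'^{-1}$ by $e^{tA}\Sigma'^{-1}e^{tA}$ with $A$ diagonal. The derivative of the first expression for $b$ at $t=0$ is $-\mathrm{tr}(A\Delta\bar\Sigma)/2$. Optimality therefore gives

$$\mathrm{dg}(\Delta\bar\Sigma)=0.\tag{S.2}$$

Let $V$ be the diagonal part of $\bar\Sigma$. Since $\bar\Sigma\preceq2\Sigma$ and $R\succeq\lambda I_p$, we have $V\preceq(2/\lambda)\Sigma$. The same holds for $\Sigma'$, so $\bar\Sigma^{-1}\preceq(2/\lambda)V^{-1}$. With $\sigma_j^2=\bar\Sigma_{jj}(\Delta\bar\Sigma\Delta)_{jj}$, it follows that

$$\sum_j\sigma_j^2=\mathrm{tr}(\bar\Sigma^{-1/2}V\bar\Sigma^{-1/2}M^2)\le8b/\lambda.\tag{S.3}$$

*Step 2: integrating out the scales.* Let $m\ge2$, and let $f_\Sigma$ be the density of $m$ independent $N(0,\Sigma)$ rows. In polar coordinates,

$$q_R(U)=\int_{(0,\infty)^p}f_\Sigma\{U\,\mathrm{diag}(t)\}\prod_jt_j^{m-1}\,dt,$$

and likewise for $R'$ and $\Sigma'$.

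For positive vectors $t,t'$, write $t_j=z_j(1+a_j)$ and $t'_j=z_j(1-a_j)$. Put $Y=U\,\mathrm{diag}(z)$ and $A=\mathrm{diag}(a)$. Using $1-a_j^2\le e^{-a_j^2}$, the geometric mean of the two integrands at $t$ and $t'$ is at most

$$e^{-mb}f_{\bar\Sigma}(Y)\prod_jz_j^{m-1}\,\exp\Big\{-\mathrm{tr}(YA\Delta Y^\top)-\tfrac12\|YA\bar\Sigma^{-1/2}\|_F^2-\tfrac{m-1}2\|a\|^2\Big\}.$$

Let $\zeta_j$ be the inner product of the $j$th columns of $Y$ and $Y\Delta$, so that $\mathrm{tr}(YA\Delta Y^\top)=a^\top\zeta$. Completing the square with either quadratic term bounds the expression in braces by

$$F(Y)=\min\left\{\tfrac12\|Y\Delta\bar\Sigma^{1/2}\|_F^2,\ \frac{\|\zeta\|^2}{2(m-1)}\right\}.$$

This bound depends on $t,t'$ only through their midpoint $z$. Apply the Prékopa–Leindler inequality for each $U$, and then integrate over $U$. The result is

$$\mathcal A_m\le e^{-mb}\,Ee^{F(Y)},$$

where $Y$ has independent $N(0,\bar\Sigma)$ rows.

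Suppose that $b\le1/16$ and $mb\le1$. The first term in the minimum gives

$$Ee^{2F}\le\det(I_p-2M^2)^{-m/2}\le e^{8mb}\le e^8 .$$

By (S.2), the two columns defining $\zeta_j$ are independent, so $E\zeta_j^4=3m(m+2)\sigma_j^4$. The second term in the minimum, Minkowski's inequality and (S.3) give $(EF^2)^{1/2}\le24b/\lambda$. Since $e^F\le1+Fe^F$, the Cauchy–Schwarz inequality yields

$$\mathcal A_m\le e^{-mb}(1+24e^4b/\lambda).\tag{S.4}$$

*Step 3: small distances and arbitrary $m$.* Let $b_0=\lambda/(96e^4)$, and suppose that $b\le b_0$. For $m_0=\lfloor1/b\rfloor$, (S.4) gives $\mathcal A_{m_0}\le e^{-15/16+1/4}\le e^{-1/2}$.

Divide the rows into groups of size $m_0$ and normalize the columns within each group. The resulting matrices are independent, and they are functions of $U$. Hence, for every $m$,

$$\mathcal A_m\le e^{-\lfloor m/m_0\rfloor/2}\le e^{1/2-mb/2}.\tag{S.5}$$

*Step 4: large distances.* Suppose that $b>b_0$. For $1\le k\le p$ and $\theta\in[0,1]$, map two independent rows $y,y'$ to

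$$\big(y_1,\dots,y_{k-1},\ \theta y_k+(1-\theta^2)^{1/2}y'_k\big).$$

This map acts linearly on each column separately, so the normalized transformed data are a function of $U$. The new correlation matrix is the leading $k\times k$ block of the old one, with the off-diagonal entries of its last row and column multiplied by $\theta$. It is affine in $\theta$ and dominates $\lambda I_k$ at both endpoints, hence for all $\theta$.

Let $b(k,\theta)$ be the value of $b$ for the transformed pair. It is continuous in $\theta$, and

$$b(1,\theta)=0,\qquad b(k,0)=b(k-1,1),\qquad b(p,1)=b .$$

Some $(k,\theta)$ therefore has $b(k,\theta)=b_0$. Applying (S.5) to $\lfloor m/2\rfloor$ transformed rows gives $\mathcal A_m\le2e^{-mb_0/4}$.

Since $h^2\le\min(b,1)$, Steps 3 and 4 both give $\mathcal A_m\le2\exp(-b_0mh^2/4)$. ∎

### S3. Proof of Theorem 1

Since $h\le1$, we may assume that $\epsilon^2\log\Lambda$ is smaller than a suitable constant.

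Projection onto $\mathcal R$ factors through projection onto its $K$-dimensional affine hull, and is a contraction. Applying Lemma 2 to an orthonormal basis of $\mathrm{span}(W_k)$ therefore gives $E\|\bar R-R\|_F^2\le CK\Lambda^2/m$. Thus $\|\bar R-R\|_F\le\Lambda^2$, except with probability $C\epsilon^2$. Condition on such a value of $\bar R$.

Choose $R_*\in\mathcal G$ with $h(R,R_*)\le\epsilon$. By Lemma 1(b), $R_*$ is a candidate, and all candidates lie within Frobenius distance $4\Lambda^2$ of it.

Let $x\ge1$. The candidates within $h$-distance $x\epsilon$ of $R_*$ lie in a Frobenius ball of radius $C\Lambda^2x\epsilon$. This follows from Lemma 1(b) if $x\epsilon\le c$, and from the preceding paragraph otherwise. The candidates are also $c\epsilon$-separated in Frobenius norm. Comparing volumes, there are at most $(C\Lambda^2x)^K$ of them.

Suppose first that the remaining rows have correlation matrix $R_*$, and write $P_*$ for their law. By Markov's inequality and Proposition 1,

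$$P_*(q_{R'}\ge q_{R_*})\le2\exp\{-cmh^2(R',R_*)\}.$$

Let $\hat R$ be the selected candidate. Summing over dyadic shells gives, for $x^2\ge C\log\Lambda$,

$$P_*\{h(\hat R,R_*)>x\epsilon\}\le\sum_{j\ge0}2(C\Lambda^22^{j+1}x)^Ke^{-cK4^jx^2}\le Ce^{-cKx^2/2}.$$

To return to the true law, rescale $R$ so that $X=R_*^{-1/2}DRDR_*^{-1/2}-I_p$ has $\|X\|_F\le C\epsilon$. This does not change the law of $U$. The likelihood ratio of the remaining rows with respect to $P_*$ has second moment at most $\det(I_p-X^2)^{-m/2}\le e^{CK}$. By the Cauchy–Schwarz inequality,

$$P\{h(\hat R,R)>(x+1)\epsilon\}\le Ce^{CK-cKx^2}.$$

Integrating over $x$ and adding the excluded probability $C\epsilon^2$ proves the upper bound.

For the lower bound, let the $W_k$ join $K$ disjoint pairs of responses. Take $\rho_k=\pm(4n)^{-1/2}$, zero means and unit dispersions. Samples from two parameter values differing in one sign have affinity at least $c$. By Assouad's argument (Tsybakov, 2009, Chapter 2), the number $N_e$ of wrongly estimated signs has expectation at least $cK$ at some parameter value. Since $\|R\|_2\le3/2$, Lemma 1(b) gives

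$$h\ge c(N_e/n)^{1/2}\ge cN_e/(nK)^{1/2}.$$

Taking expectations completes the proof. ∎

### S4. Proof of Theorem 2

We may assume $K\Lambda L^2\le cm$, so that every subsample has $\nu\ge\max(4,\Lambda)$. Put $\vartheta=K\Lambda L/m$ and $e_l=\|\check R_l-R\|_{T_l}$.

*The pilot estimate.* Suppose that $R\preceq T_l$. Let $X_1,\dots,X_K$ be a $T_l$-orthonormal basis of $\mathrm{span}(W_k)$, and let $B_k=T_l^{-1}X_kT_l^{-1}$. Then $\mathrm{tr}(B_kRB_kR)\le1$. The contraction property of the projection gives

$$e_l^2\le\sum_k[\mathrm{tr}\{B_k(\tilde R_l-R)\}]^2 .$$

Since $\tilde R_l$ is independent of the earlier rounds, Lemma 2 bounds the conditional expectation of $e_l^2$ by $C\vartheta$.

We have $R\preceq T_0$, and $e_l\le1/4$ implies

$$R\preceq T_{l+1}\preceq R+\tfrac34T_l .$$

Let $\mathcal E$ be the event that $e_l\le1/10$ for all $l\le L$. Applying Markov's inequality at the first failure gives $P(\mathcal E^c)\le CL\vartheta$.

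On $\mathcal E$ we have $T_L\preceq4R+(3/4)^L\Lambda I_p\preceq5R$. Hence $\|T-R\|_R\le5e_L\le1/2$, and so $R\preceq2T$. The pilot error $\delta=\|T-R\|_T$ is then at most $10e_L$, which gives

$$E(\delta^21_{\mathcal E})\le C\vartheta .$$

*The final step.* Condition on the pilot stage, and suppose that $\mathcal E$ holds. Let $X$ be a unit vector in the range of $P$, and put $B=T^{-1}XT^{-1}$. Then $\mathrm{tr}(BRBR)\le4$ and $\|B\|_F\le1/\lambda$.

Orthogonality of $X$ to all $AT+TA$ means that $\mathrm{dg}(BT)=0$. Since $T$ has unit diagonal, the Cauchy–Schwarz inequality gives

$$\|\mathrm{dg}(BR)\|^2=\|\mathrm{dg}\{B(R-T)\}\|^2\le\delta^2\,\mathrm{tr}(BTB)\le\delta^2/\lambda .$$

Let $\xi=\|P(\tilde R-R)\|_T$. By (S.1), its conditional second moment is at most $CK(1/m+\Lambda\delta^2/m+\Lambda^2/m^2)$. Consequently,

$$E(\xi1_{\mathcal E})\le C\{(K/m)^{1/2}+\vartheta\}.$$

The objective (3.2) equals $\xi+\delta^2$ at the truth. Thus $\hat R=R(\hat\rho)$ satisfies

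$$\|P(\hat R-R)\|_T\le2\xi+\delta^2,\qquad \|\hat R-T\|_T^2\le\xi+\delta^2 .$$

Since $\hat R-R\in\mathrm{span}(W_k)$, we have $P(\hat R-R)=\Pi_T(\hat R-R)$. Lemma 1(c) now gives $h(\hat R,R)\le C(\xi+\delta^2)$. Adding $P(\mathcal E^c)$, the risk is at most $C\{(K/m)^{1/2}+L\vartheta\}$. This is the stated bound, because $L\le C\log\Lambda$.

*Known dispersions.* Replace each copy of (3.1) by the sample covariance matrix $S$ of the standardized rows, for which $\mathrm{Var}\,\mathrm{tr}(BS)=2\,\mathrm{tr}(BRBR)/\nu$. The pilot argument then holds with $\vartheta=KL/m$. Replace (3.2) by projection onto $\mathcal R$ in $\|\cdot\|_T$. On $\mathcal E$ its mean squared error is at most $CK/m$, and $T\preceq3R/2$. Lemma 1(a) gives the second claim. ∎

### S5. Proof of Proposition 2

For $v>0$, define

$$\Theta^\pm=\Theta(1/5,\pm v,0),\qquad \Theta^*=\Theta(1/5,0,-45v^2/4).$$

By (4.1), all three matrices have determinant $-9v^2$. Constants in this section are absolute.

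**Lemma 3.** *Let $q\ge2$ and $qv^2\le c$.*

*(a) The matrices $G(\Theta^\pm)$ and $G(\Theta^*)$ have smallest eigenvalue at least $1/10$, and $h\{G(\Theta^\pm),G(\Theta^*)\}\le Cv$.*

*(b) If $h\{G(\Theta),G(\Theta^*)\}\le\delta\le c$, then $|\det\Theta+9v^2|\le C\delta/q$.*

*Proof.* Let $\Psi=\mathrm{diag}(\psi_1,\psi_2)$ with $\psi_a=1-\Theta_{aa}$. Use an orthonormal basis consisting of the two group means and contrasts within the groups. In this basis,

$$G(\Theta)=(\Psi+q\Theta)\oplus(\Psi\otimes I_{q-1}).$$

Rescalings that are constant within groups preserve this decomposition.

(a) For each of the three matrices, $\Psi\succeq(1/5-Cv)I_2$. Also $\Theta\succeq-Cv^2I_2$, since its trace is $1+O(v)$ and its determinant is $-9v^2$. This proves the eigenvalue bound.

Rescaling by $\Psi^{-1/2}$ turns $G(\Theta)$ into $(I_2+q\Xi)\oplus I_{2q-2}$, where $\Xi=\Psi^{-1/2}\Theta\Psi^{-1/2}$. For $\Theta(1/5,u,0)$,

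$$\Xi_{11}=\frac{1+20u}{4-20u},\qquad \Xi_{22}=\frac{4+20u}{1-20u},\qquad \Xi_{12}=\frac{2+25u}{\{(4-20u)(1-20u)\}^{1/2}} .$$

With $f=(1/2,2)^\top$, Taylor expansion gives

$$\Xi^\pm=(1\pm25v)ff^\top+O(v^2),\qquad \Xi^*=ff^\top+O(v^2).$$

All three have determinant $-(225/4)v^2\{1+O(v)\}$.

Pass to an orthonormal basis whose first vector is parallel to $f$. Each of the three matrices then has the form

$$\begin{pmatrix}17/4+O(v)&O(v^2)\\O(v^2)&-(225/17)v^2+O(v^3)\end{pmatrix},$$

where the last entry is obtained from the determinant. Hence $I_2+q\Xi^*\succeq\frac12\mathrm{diag}(q,1)$, and

$$\|q(\Xi^\pm-\Xi^*)\|_{I_2+q\Xi^*}\le C(v+q^{1/2}v^2+qv^3)\le Cv .$$

Lemma 1(a) gives the distance bound.

(b) By Lemma 1(b), $|\Theta-\Theta^*|_\infty\le C\delta$. By Lemma 1(a), some $D$ has $J\{G(\Theta^*),DG(\Theta)D\}\le C\delta^2$. This function of $D$ is convex and invariant under permutations within the groups. By averaging, we may take $D$ constant within groups.

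Lemma 1(a) now gives $\|DG(\Theta)D-G(\Theta^*)\|_{G(\Theta^*)}\le C\delta$. The diagonal entries show that $D_{jj}=1+O(\delta)$. Restricting to the two group means then gives

$$\det(\Psi+q\Theta)=\{1+O(\delta)\}\det(\Psi^*+q\Theta^*).$$

Finally, expand

$$q^{-1}\det(\Psi+q\Theta)=q^{-1}\psi_1\psi_2+\psi_1\Theta_{22}+\psi_2\Theta_{11}+q\det\Theta .$$

The right side is $O(1)$ at $\Theta^*$, and its first three terms change by $O(\delta)$ between $\Theta^*$ and $\Theta$. Therefore $q|\det\Theta-\det\Theta^*|\le C\delta$. ∎

**The traits.** The responses are arranged in blocks. A response has a private level of every trait unless stated otherwise, and no level is shared between blocks. Thus $R(\rho)$ is block diagonal.

Begin with *free* traits, whose coefficients are named $s$, $u_i$ for each vertex $i$, and $w$. The trait for $w$ is listed last, so that $w=\rho_K$.

Further traits are created by the following operation. Choose a set $\mathcal J$ of one or two existing traits and create a new trait $k$. Add a *sum block* of $q$ responses that share a level of each trait in $\mathcal J\cup\{k\}$. This block is exchangeable, with correlation $\rho_k+\sum_{l\in\mathcal J}\rho_l$. It equals $I_q$ exactly when

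$$\rho_k=-\sum_{l\in\mathcal J}\rho_l.\tag{S.6}$$

By repeating the operation we can negate, copy and add coefficients.

For an edge $g=\{i,j,k\}$, write $u_g=u_i+u_j+u_k$. For each vertex or edge $g$, start from the free traits and use a bounded number of fresh operations to create three distinct traits whose coefficients, under (S.6), are

$$2s+5u_g,\qquad -s-u_g,\qquad 2s-u_g .$$

Then add a *main block* with two groups of $q$ responses, in which

- all $2q$ responses share a level of the first of these traits;
- group one shares a level of the second trait and a level of trait $K$;
- group two shares a level of the third trait.

For every $\rho$, this block has the form $G(\Theta_g)$. When the relations (S.6) hold, $\Theta_g=\Theta(s,u_g,w)$.

The construction uses at most $C_1N$ traits and $C_1Nq$ responses. Choose

$$q=\lfloor\min(n,p)/(C_1N)\rfloor,\qquad v=1/\lceil C_2(nN)^{1/2}\rceil,$$

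with $C_2$ large, and add isolated responses to reach $p$. Then Lemma 3 applies, and

$$qv^2\ge cN^{-2}\min(p/n,1).\tag{S.7}$$

If $\sum_k\rho_kW_k=0$, the sum blocks force (S.6), and the vertex blocks force $\Theta(s,u_i,w)=0$. By (4.1), all free coefficients vanish, and hence $\rho=0$. The similarity matrices are therefore linearly independent.

Define $\rho^*$ by $s=1/5$, $u_i=0$, $w=-45v^2/4$ and (S.6). Its main blocks equal $G(\Theta^*)$ and its other blocks are identity matrices. Thus $\rho^*\in\mathscr P$.

**Part (a).** Given a valid coloring with signs $\varsigma_i$, define $\rho^\circ$ by $s=1/5$, $u_i=\varsigma_iv$, $w=0$ and (S.6). Three signs that are not all equal sum to $\pm1$. Hence every main block is $G(\Theta^+)$ or $G(\Theta^-)$, and $\rho^\circ\in\mathscr P$. Squared Hellinger distance is subadditive over independent blocks, so Lemma 3(a) gives

$$h\{R(\rho^\circ),R(\rho^*)\}\le CN^{1/2}v\le n^{-1/2}/20 .$$

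**Part (b).** Suppose that $w=0$ and $h\{R(\rho),R(\rho^*)\}\le\delta\le c$. The same bound holds for each block.

Apply the Frobenius bound of Lemma 1(b) to a sum block, with reference matrix $I_q$. It shows that the corresponding relation (S.6) holds up to $O(\delta/q)$. Each main block depends on a bounded number of relations, so

$$\Theta_g=\Theta(s,u_g,0)+O(\delta/q).$$

The entries of $\Theta_g$ are correlations and hence bounded. Thus (4.1) gives $\det\Theta_g=-9u_g^2+O(\delta/q)$. Combining this with Lemma 3(b),

$$|u_g^2-v^2|\le C\delta/q .$$

By (S.7), the right side is at most $v^2/2$ when $\delta\le cN^{-2}\min(p/n,1)$ and $c$ is small. Every vertex then has $|u_i|\ge v/\sqrt2$, and every edge has $u_g^2\le3v^2/2$. An edge with three equal signs would have $u_g^2\ge9v^2/2$. The signs of the $u_i$ therefore form a valid coloring. ∎

### S6. Proofs of Theorem 3 and Corollary 1

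*Proof of Theorem 3.* Decreasing $\eta$ strengthens the statement, so assume $\eta<\min(\kappa,1)-1/2$. Given a hypergraph of size $N$, set $n=N^{\lceil3/\eta\rceil}$ and $p=\lfloor n^\kappa\rfloor$, and apply Proposition 2. For large $N$ we have $K\le n^\eta$ and

$$n^{-1/2}\le r_n,\qquad 11r_n\le cN^{-2}\min(p/n,1),\tag{S.8}$$

where $c$ is the constant in Proposition 2(b).

Simulate $n$ observations from $N\{0,R(\rho^*)\}$. Their rounding to polynomially many digits can be generated in polynomial time with total variation error at most $0.01$.

If the hypergraph is 2-colorable, Proposition 2(a) provides dispersions for which a sample from $\rho^\circ$ has affinity at least $1-1/400$ with a sample from $\rho^*$. Their total variation distance is at most $(2/400)^{1/2}<0.08$. The simulated input is then within $0.1$ in total variation of an input from a model with $\rho_K=0$.

(a) Run the supposed estimator using only the first $K-1$ traits. Suppose that the hypergraph is 2-colorable. By Markov's inequality and the total variation bound, $h\{R(\hat\rho),R(\rho^\circ)\}\le10r_n$ with probability at least $0.8$. On this event, (S.8) gives $h\{R(\hat\rho),R(\rho^*)\}\le11r_n$, and Proposition 2(b) yields a valid coloring. A proposed coloring can be checked directly, so this decides 2-colorability in randomized polynomial time.

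(b) Run the supposed test using all $K$ traits. If the hypergraph is 2-colorable, it rejects with probability at most $1/3+0.1<0.44$. Otherwise, Proposition 2(b) shows that $R(\rho^*)$ is farther than $r_n$ from every null matrix. The test then rejects with probability at least $2/3-0.01>0.65$. Independent repetition decides 2-colorability.

Either procedure would therefore imply $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

For the variant stated after the theorem, take $n=2^{\lceil\sqrt N\rceil}$. Then $K\le C\log^2n$, and (S.8) holds for large $N$ with $r_n=\min(p/n,1)/\log^5n$. The same argument decides 2-colorability in randomized time $2^{O(\sqrt N)}$. The standard reduction from 3-SAT to this problem has linear size. By the sparsification lemma of Impagliazzo, Paturi and Zane (2001), 3-SAT would then be solvable in randomized subexponential time, contrary to the hypothesis.

*Proof of Corollary 1.* For estimation, Theorems 1 and 2 give the attainability claims, and Theorem 1 excludes $\gamma>1/2$.

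Suppose that $\kappa>1/2$ and a polynomial-time estimator attains some $\gamma>\max(1-\kappa,0)$. Choose a rational $\kappa'\in(1/2,\kappa]$ with $\gamma>\max(1-\kappa',0)$. For small enough $\eta$, the bound $AK^An^{-\gamma}$ is eventually below $r_n$ on the instances of Theorem 3 with exponent $\kappa'$. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$.

For testing, the computational lower bound follows in the same way from Theorem 3(b). The lower bound $cn^{-1/2}$ follows by comparing correlations $0$ and $cn^{-1/2}$ for a single pair of responses.

For the testing upper bounds, let $r$ be the risk bound of Theorem 1 or Theorem 2. Apply the corresponding estimator to the full model and to the null submodel, obtaining $\hat R$ and $\hat R_0$. By Markov's inequality, each of the following holds with probability at least $2/3$:

- under the null, $h(\hat R,\hat R_0)\le6r$;
- at distance at least $A'r$ from the null, $h(\hat R,\hat R_0)\ge(A'-3)r$.

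By Lemma 1(a), the convex program $\min_DJ(\hat R,D\hat R_0D)$ determines $h(\hat R,\hat R_0)$ up to a constant factor. For a large enough constant $A'$, thresholding its value gives a test with separation $A'r$. ∎
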